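# Worst-Case Limits of Algorithms for the Regional Control of a Predator Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aniţa, Capasso and Dimitriu proposed a level set method for choosing the region where an alien predator is removed at rate $\gamma$. The objective is a linearized damage over a horizon $T$, plus area and perimeter costs. We determine how close to the optimum this approach, and any efficient replacement, can be guaranteed to come. Put $\Gamma=\gamma T$. The region defined by a minimizer of their mollified problem is optimal within the factor $e^{\Gamma/2}/(1+\Gamma/2)$. The best level set of that minimizer is optimal within an explicit factor asymptotic to $\Gamma/\log\Gamma$. Both factors are exact.

We then consider piecewise constant data on a square, with a fixed, sufficiently large bound on the rates. Nonlocal predation is allowed, and the diffusion coefficient is part of the input. If $\mathrm P\ne\mathrm{NP}$, the best factor attainable in polynomial time is $1+\Theta(\min\{\Gamma^2,\sqrt\Gamma\})$. Under the same hypothesis, no constant factor is attainable on an infinite horizon, for either the linearized or the nonlinear problem.

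**Keywords:** Regional control; prey-predator system; level set method; hardness of approximation.

## 1. Setting of the problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, inhabited by prey of density $h$ and predators of density $p$. If predators are removed at rate $\gamma$ in $\omega\subset\Omega$, the model of [1] reads
$$
\begin{cases}
\partial_th-d_1\Delta h=rh-\rho h^2-hBp,\\
\partial_tp-d\Delta p=-ap+c_0hBp-\gamma\chi_\omega p,
\end{cases}\tag{1}
$$
with homogeneous Neumann conditions and initial data $h_0,p_0$. The problem posed there is
$$
\text{Minimize}\quad \theta\int_0^\infty\!\!\int_\Omega hBp\,dx\,dt+\alpha|\omega|+\beta\operatorname{Per}(\omega).\tag{$\tilde{\mathbf P}$}
$$
As in the level set formulation of [1], the perimeter is taken relative to $\Omega$.

In [1], $h$ is then replaced by the predator-free equilibrium $K$. Writing $B$ for $c_0KB$ and rescaling $\alpha,\beta$ leads to the following, with $m=\chi_\omega$:
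$$
\partial_ty-d\Delta y=-ay+By-\gamma my,\qquad \partial_\nu y=0,\qquad y(\cdot,0)=y_0,\tag{2}
$$
$$
D(m)=\int_0^T\!\!\int_\Omega By\,dx\,dt,\qquad C(m)=\alpha\int_\Omega m+\beta\int_\Omega|\nabla m|,\qquad F=D+C.
$$
We identify sets with their characteristic functions. Let $F_{\rm opt}$ be the infimum of $F$ over sets of finite perimeter. For $T=\infty$ this is problem $(\mathbf P)$ of [1]. Unless stated otherwise, $T$ is finite and $\Gamma=\gamma T$.

Our hypotheses are the following.

**(A1)** $d,\gamma,\alpha,\beta>0$; $a,y_0\in L^\infty(\Omega)$; $y_0\ge0$; and $D(0)>0$.

**(A2)** $B$ is a positive linear operator, bounded on $L^1(\Omega)$ and on $L^\infty(\Omega)$. The larger of its two norms is denoted by $\|B\|$.

Both operators singled out in [1] satisfy (A2):

CASE 1 (local). $By=cy$, with $0\le c\in L^\infty(\Omega)$.

CASE 2 (nonlocal). $(By)(x)=\int_\Omega\kappa(x,x')y(x')\,dx'$, with $0\le\kappa\in L^\infty(\Omega\times\Omega)$.

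The algorithm of [1] is a descent for a mollified problem $(\mathbf{RC})$. Its cost is exactly $F(H_\sigma(\varphi))$, where $H_\sigma(s)=\frac12+\frac1\pi\arctan\frac s\sigma$, and the selected region is $\{\varphi>0\}$. The function $m=H_\sigma(\varphi)$ ranges over all smooth functions with values in $(0,1)$. By strict approximation in $BV$, the value of $(\mathbf{RC})$ is therefore, for every $\sigma$,
$$
F_{\rm rel}=\min_{m\in\mathcal M}F(m)\le F_{\rm opt},\qquad \mathcal M=BV(\Omega;[0,1]).
$$
With the notation $\omega_s=\{m>s\}$, the selected region is $\omega_{1/2}$. Define
$$
Z(\Gamma)=\frac{e^{\Gamma/2}}{1+\Gamma/2},\qquad G(\Gamma)=\frac{e^{\Gamma_*}}{1+\Gamma_*},\qquad \Gamma_*=\log\frac{\Gamma}{1-e^{-\Gamma}}\in(0,\Gamma/2).
$$

**Theorem 1.1.** *Assume (A1) and (A2).*

*(i) If $m$ minimizes $F$ on $\mathcal M$, then $F(\omega_{1/2})\le Z(\Gamma)F_{\rm rel}$.*

*(ii) Every $m\in\mathcal M$ has a level $s\in(0,1)$ with $F(\omega_s)\le G(\Gamma)F(m)$.*

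*(iii) Fix $\Omega,d,\gamma,T$ and $\varepsilon>0$. Each of the following holds for some constant data in CASE 1 that have a unique minimizer $m$:*
$$
F(\omega_{1/2})\ge(Z-\varepsilon)F_{\rm opt};\qquad \inf_sF(\omega_s)\ge(G-\varepsilon)F_{\rm opt};\qquad F_{\rm opt}\ge(G-\varepsilon)F_{\rm rel}.
$$

The simulations in [1] have $\Gamma=1$, where $Z<1.1$. For $\Gamma=20$, however, $Z\approx2002$ and $G\approx5$.

To compare with arbitrary algorithms we need finitely described data.

**Definition.** Fix a rational $\Gamma>0$ and a number $\Lambda$. *Grid data* are data in CASE 1 or CASE 2 such that:

- $\Omega=(0,1)^2$, $T=1$, $\gamma=\Gamma$, $y_0>0$, $B\neq0$ and $\|a\|_\infty+\|B\|\le\Lambda$;
- $a,y_0,c$ are constant on the cells of an $n\times n$ grid, and $\kappa$ is constant on pairs of cells;
- their values and $d,\alpha,\beta$ are rational, with numerators and denominators written in unary.

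A factor $R$ is *attainable* if some polynomial-time algorithm always returns a polygon (a finite union of triangles with rational vertices) costing at most $R$ times the optimum. It is *NP-hard* if its attainability implies $\mathrm P=\mathrm{NP}$.

Our main result is the following.

**Theorem 1.2.** *There are absolute constants $c_1,c_2>0$ such that, for every rational $\Gamma>0$ and every $\Lambda\ge2\Gamma+3$, the following hold for grid data.*

*(i) The factor $1+c_2\min\{\Gamma^2,\sqrt\Gamma\}$ is attainable.*

*(ii) The factor $1+c_1\min\{\Gamma^2,\sqrt\Gamma\}$ is NP-hard, even in CASE 2 with $a\equiv y_0\equiv1$ and $\kappa$ symmetric. For $\Gamma\ge10^4$, so is the factor $\sqrt\Gamma/15$.*

**Theorem 1.3.** *For each of the problems $(\mathbf P)$ and $(\tilde{\mathbf P})$, every constant factor is NP-hard. This holds on the unit square, with $\gamma=1$, a symmetric grid kernel with $\|B\|=2$, and all other data spatially constant and given in unary.*

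The passage from a mollified Heaviside function to a convex problem is due to Chan, Esedoḡlu and Nikolova [5]. For their linear data term, thresholding loses nothing; see also [4]. Theorem 1.1 gives the exact loss for the bilinear equation (2).

On networks, lowering the spectral radius by removals is NP-hard [14], and Saha et al. [13] gave bicriteria algorithms whose factors grow with the size of the network. Greedy reduction of supermodular bounds on infections is studied in [16]. For integer control with total variation, Manns and Severitt [11] showed that certain discretized subproblems are NP-hard, provided that a grid bisection problem is. We know of no earlier approximation guarantee or hardness bound for the problems of [1].

The paper is organized as follows. Theorem 1.1 is proved in Section 2. Section 3 gives the algorithm for Theorem 1.2(i), and Section 4 proves the lower bounds. Section 5 contains final remarks. The Appendix proves one combinatorial and one numerical lemma.

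## 2. Proof of Theorem 1.1

The functional $D$ is smooth on $L^\infty(\Omega)$. For $m,m'$ with values in $[0,1]$, Duhamel's formula gives
$$
|D(m)-D(m')|\le L\|m-m'\|_{1},\qquad |D'(m)v|\le L\|v\|_1,\tag{3}
$$
where $L=\gamma T^2\|B\|\,\|y_0\|_\infty e^{(\|a\|_\infty+\|B\|+\gamma)T}$ does not depend on $d$. In particular $F_{\rm rel}$ is attained, by compactness in $BV$.

We use a Feynman–Kac type representation, in the spirit of Kingman's convexity argument [10].

**Lemma 1.** *For every measurable partition $A_1,\dots,A_M$ of $\Omega$ there is a finite positive measure $\nu$ on $\{\mu\in\mathbb R^M_+:\sum\mu_i\le\Gamma\}$ such that*
$$
D\Big(\sum x_i\chi_{A_i}\Big)=\int e^{-\mu\cdot x}\,d\nu(\mu),\qquad x\in\mathbb R^M.
$$

*Proof.* The semigroup $S(t)$ generated by $d\Delta-a+B$ on $L^2(\Omega)$ is positive. By Trotter's formula,
$$
y(t)=\lim_{j\to\infty}\big(S(t/j)e^{-\gamma tm/j}\big)^jy_0,
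$$
boundedly on $[0,T]$. Expand each multiplier as $\sum_ie^{-\gamma tx_i/j}\chi_{A_i}$. The $j$-th approximation of $D$ then has the stated form, with a measure $\nu_j$ of mass $D(0)$ that is independent of $x$. Take a weak limit point of $(\nu_j)$. ∎

Approximating by simple functions, we see that $D$ is convex and nonincreasing. Since $\chi_{\omega_s}\ge m-s$, we also get
$$
D(\omega_s)\le e^{\Gamma s}D(m)\qquad(s\ge0).\tag{4}
$$
Since $1-e^{-t}$ is increasing and subadditive, any finitely many sets satisfy
$$
D(\omega)-D\Big(\omega\cup\bigcup_iQ_i\Big)\le\sum_i\big(D(\omega)-D(\omega\cup Q_i)\big).\tag{5}
$$

*Proof of (i).* Because $C$ is convex, $m$ also minimizes $\ell(u)=D'(m)u+C(u)$ on $\mathcal M$. The coarea formula gives $\ell(m)=\int_0^1\ell(\omega_s)\,ds$, so $\ell(\omega_s)=\ell(m)$ for almost every $s$. By lower semicontinuity as $s\downarrow\frac12$, this also holds at $s=\frac12$. The function $u=(2m-1)^+$ has level sets $\omega_{(1+s)/2}$, so $\ell(u)=\ell(m)$ as well.

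Put $v=\chi_{\omega_{1/2}}-m$. Then $|v|=m-u\le\frac12$, and the last two equalities become
$$
F(\omega_{1/2})-F(m)=D(m+v)-D(m)-D'(m)v,
$$
$$
-D'(m)|v|=C(m)-C(u)\le C(m).
$$
If $|\xi|\le\eta\le\Gamma/2$, then
$$
e^{-\xi}-1+\xi\le e^\eta-1-\eta\le(Z-1)(1+\eta).
$$
For simple functions, apply this in Lemma 1 with $\xi=\mu\cdot v$ and $\eta=\mu\cdot|v|$. Passing to uniform limits gives
$$
D(m+v)-D(m)-D'(m)v\le(Z-1)\big(D(m)-D'(m)|v|\big)\le(Z-1)F(m).
$$

*Proof of (ii).* Elementary calculus shows that
$$
\tau:=1/G=\min_{0\le\xi\le1}\big(e^{-\Gamma\xi}+\xi(1-e^{-\Gamma})\big)\le1.
$$
Consequently
$$
\int_0^\tau e^{\Gamma(\xi-\mathbf 1_{\xi>s})}\,ds\le1\qquad(0\le\xi\le1).\tag{6}
$$
Indeed, for $\xi\ge\tau$ the integrand is at most 1, and for $\xi<\tau$ the integral equals $e^{\Gamma\xi}\big(\tau-\xi(1-e^{-\Gamma})\big)$.

Let $m=\sum x_i\chi_{A_i}$ take values in $[0,1]$, and fix $\mu$ as in Lemma 1. Let $X$ equal $x_i$ with probability $\mu_i/\Gamma$, and $0$ with the remaining probability. Jensen's inequality and (6) give
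$$
\int_0^\tau e^{-\Gamma\,\mathbb P(X>s)}\,ds\le e^{-\Gamma\,\mathbb EX}.
$$
Integrating with respect to $\nu$, we obtain $\int_0^\tau D(\omega_s)\,ds\le D(m)$. This extends to every $m\in\mathcal M$ by (3) and the identity
$$
\int_0^1\|\chi_{\{m>s\}}-\chi_{\{m'>s\}}\|_1\,ds=\|m-m'\|_1.
$$
The coarea formula gives $\int_0^\tau C(\omega_s)\,ds\le C(m)$. Hence the mean of $F(\omega_s)$ over $(0,\tau)$ is at most $G\,F(m)$.

*Proof of (iii).* Take $a\equiv y_0\equiv1$ and $By=Ny$. Fix $s_0\in(0,1)$ and set $\alpha|\Omega|=\Gamma e^{-\Gamma s_0}D(0)$.

At a constant $s$, the derivative $D'(s)v$ depends only on $\int v$. By convexity, replacing $m$ by its mean does not increase $D$, and it strictly decreases $C$ unless $m$ is constant. On constants,
$$
\frac{F(s)}{D(0)}=\frac{\int_0^Te^{(N-1-\gamma s)t}dt}{\int_0^Te^{(N-1)t}dt}+\Gamma e^{-\Gamma s_0}s\ \longrightarrow\ e^{-\Gamma s}+\Gamma e^{-\Gamma s_0}s
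$$
uniformly on $[0,1]$ as $N\to\infty$. All these functions are strictly convex. So the unique minimizer is a constant $s_N\to s_0$, its level sets are $\emptyset$ and $\Omega$, and
$$
\frac{F(\emptyset)}{F_{\rm rel}}\to\frac{e^{\Gamma s_0}}{1+\Gamma s_0}.
$$
If $s_0<\frac12$, then $\omega_{1/2}=\emptyset$ for large $N$, and this limit tends to $Z$ as $s_0\uparrow\frac12$. If $s_0=\Gamma_*/\Gamma$, the limit is $G$ and $F(\Omega)/F(\emptyset)\to1$. None of these quantities depends on $\beta$.

Now fix $N$, and take finite unions of strips whose characteristic functions converge weakly-$*$ to $s_N$. By the Aubin–Lions lemma their damages converge to $D(s_N)$. Thus $F_{\rm opt}\to F_{\rm rel}$ as $\beta\to0$, which proves the first two inequalities.

Finally, $\operatorname{Per}(\omega)\ge c_\Omega\min\{|\omega|,|\Omega\setminus\omega|\}$ for some $c_\Omega>0$. If $\beta c_\Omega\ge L+\alpha$, then (3) gives $F_{\rm opt}=\min\{F(\emptyset),F(\Omega)\}$. This proves the third inequality. ∎

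## 3. Regional control by a level set and added squares

Let $\Omega=(0,1)^2$. We start from a low level set and enlarge it greedily. The greedy analysis follows Wolsey [15] and Boutsidis, Liberty and Sviridenko [3]. A version of Gustin's boxing argument [7] lets us restrict the additions to dyadic squares.

Let $Q$ be a rectangle with sides at most $l$, and put $\vartheta=|\omega\cap Q|/|Q|$. Applying the one-dimensional inequality $\int|f-\bar f|\le\frac l2\int|f'|$ in each variable gives
$$
2\vartheta(1-\vartheta)|Q|\le\frac l{\sqrt2}\operatorname{Per}(\omega;Q).\tag{7}
$$
Let $\mathcal Q$ consist of $\Omega$ and all its dyadic subsquares of side at least $\beta/(3L)$.

**Lemma 2.** *Some $\mathcal F\subset\mathcal Q$ satisfies $\sum_{Q\in\mathcal F}C(Q)\le9F_{\rm opt}$ and $D(\bigcup\mathcal F)\le F_{\rm opt}$.*

*Proof.* Given $\omega$, take the maximal dyadic squares with $\vartheta>\frac15$. They are disjoint and cover $\omega$ almost everywhere. If $\Omega$ is one of them, it costs $\alpha\le5C(\omega)$. Otherwise each of them has $\vartheta\le\frac45$, by maximality, and (7) gives $4l\le9\operatorname{Per}(\omega;Q)$. In both cases their costs sum to at most $9C(\omega)$.

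The squares not belonging to $\mathcal Q$ have total area at most $\frac\beta{3L}\cdot\frac94\operatorname{Per}(\omega)$. Discard them. By (3), the remaining union has damage at most $D(\omega)+\beta\operatorname{Per}(\omega)\le F(\omega)$. Since $\mathcal Q$ is finite, we may let $F(\omega)\to F_{\rm opt}$. ∎

**Algorithm 1.** Put $s_0=1/(2\sqrt\Gamma)$.

1. Find $m\in\mathcal M$ with $F(m)\le2F_{\rm rel}$.
2. Find $s\in(0,s_0)$ with $C(\omega_s)\le2F(m)/s_0$, and set $\omega^0=\omega_s$.
3. For $j=0,1,\dots$, choose an unused square $Q_j\in\mathcal Q$ whose quotient
$$
\frac{D(\omega^j)-D(\omega^j\cup Q_j)}{C(Q_j)}
$$
is within $\frac1{18}$ of the largest. Set $\omega^{j+1}=\omega^j\cup Q_j$.
4. When all squares have been used, return the cheapest $\omega^j$.

The coarea formula provides a level for Step 2, with a factor 2 to spare.

**Theorem 3.1.** *Under (A1) and (A2), on the unit square, the returned region costs at most $(17\sqrt\Gamma+51)F_{\rm opt}$.*

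*Proof.* Normalize $F_{\rm opt}=1$ and put $E_j=D(\omega^j)-1$. By Step 2 and (4),
$$
C(\omega^0)\le4/s_0,\qquad E_0\le2e^{\Gamma s_0}.
$$
Let $J$ be the first index with $E_J\le1$. It exists because $D(\Omega)\le1$.

For $j<J$, Lemma 2 and (5) show that the largest quotient is at least $E_j/9>1/9$. The chosen quotient is therefore at least $E_j/18$, and
$$
E_{j+1}\le E_je^{-C(Q_j)/18}.
$$
If $J\ge1$, the inequality $E_{J-1}>1$ gives
$$
\sum_{j<J-1}C(Q_j)\le18(\Gamma s_0+\log2).
$$
The last decrease in damage is at most $E_{J-1}+1\le2E_{J-1}$, so $C(Q_{J-1})\le36$. As $C$ is subadditive on unions, in all cases
$$
F(\omega^J)\le2+4/s_0+18(\Gamma s_0+\log2)+36\le17\sqrt\Gamma+51.\qquad∎
$$

*Proof of Theorem 1.2(i).* For grid data, $L$, $\#\mathcal Q$ and $1/C(Q)$ are polynomially bounded. So is $1/F_{\rm rel}$, since
$$
F_{\rm rel}\ge D(1)\ge e^{-\Lambda-\Gamma}(\min y_0)\int_\Omega B1.
$$
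Inverse polynomial accuracy therefore suffices in every step, and Lemma 5 in the Appendix provides it.

For $\Gamma\ge1$, Algorithm 1 attains $17\sqrt\Gamma+52$, allowing for the error in Step 4. For $\Gamma\le1$ we have $G\le Z\le1+\Gamma^2/4$, so Theorem 1.1(ii) and Lemma 5 give the factor $1+\Gamma^2$. ∎

## 4. Computational lower bounds

### Encoding a covering problem in the kernel

A *$k$-list* is a finite list $\mathcal E$ of $k$-tuples, with repetitions allowed. Let $W$ be the set of its entries and $w_v$ the proportion of entries equal to $v$. For $\zeta\in[0,1]^W$ put $\bar\zeta=\sum_vw_v\zeta_v$.

Fix $k$ and positive rational constants $a,N,\gamma,T$. For $0\le i\le k$, consider $k$ interacting cells without diffusion, $i$ of which are controlled:
$$
z_l'=-az_l+N\bar z-\gamma\mathbf 1_{l\le i}\,z_l,\qquad z_l(0)=1,\qquad\bar z=\frac1k\sum_{l=1}^kz_l.\tag{8}
$$
Put $D_i=N\int_0^T\bar z\,dt$ and $f_i=D_i/D_0$. By comparison, $1=f_0\ge f_1\ge\dots\ge f_k>0$. For a constant $A>0$ define
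$$
\Theta(\zeta)=\mathbb E f_I+A\bar\zeta.
$$
Here $(v_1,\dots,v_k)$ is drawn uniformly from $\mathcal E$, and $I$ is then a sum of independent Bernoulli variables with means $\zeta_{v_1},\dots,\zeta_{v_k}$.

**Lemma 3.** *Fix the above constants and $\varepsilon>0$. From a $k$-list one can construct in polynomial time numbers $d,\alpha,\beta$ and a symmetric grid kernel, with $B1=N=\|B\|$, such that for $y_0\equiv1$*
$$
\min_{[0,1]^W}\Theta-\varepsilon\ \le\ \frac{F_{\rm opt}}{D_0}\ \le\ \min_{\{0,1\}^W}\Theta+\varepsilon.
$$

*Proof.* Choose rational constants $\alpha,\beta_0>0$ with $|\alpha/D_0-A|\le\varepsilon/4$ and $\beta_0\le\varepsilon D_0/2$. Put $\beta=\beta_0/|W|$. The constant $L$ in (3) is already determined, so we can choose an integer $b=O(|W|)$ with $(L+\alpha)/(b\beta)\le\varepsilon/2$.

*The kernel.* Form the $n=k|\mathcal E|b^k$ symbols $(e,\mathbf i,l)$, where $e=(v_1,\dots,v_k)$ runs through the list, $\mathbf i\in\{1,\dots,b\}^k$, and $1\le l\le k$. The *type* of this symbol is $(v_l,i_l)$. Assign the symbols to the columns of the $n\times n$ grid in lexicographic order of type. Then each $v$ occupies a vertical strip of width $w_v$, and each type $(v,i)$ a substrip of width $w_v/b$.

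Within each row we group the cells in two ways:

- a *patch* consists of all cells of one type, and is a rectangle with sides at most $1/b$;
- a *block* consists of the $k$ cells with the same $(e,\mathbf i)$.

Let $\kappa(x,x')=Nn^2/k$ if $x,x'$ lie in the same block, and $\kappa(x,x')=0$ otherwise. Thus $B$ is $N$ times the average over blocks, and $F(\emptyset)=D_0$.

*Removing diffusion.* Let $\omega$ be a union of cells, put $V=B-a-\gamma\chi_\omega$, and let $z$ solve (2) with $d=0$. On each block, $z$ solves (8), up to the order of the cells.

For $g$ constant on cells,
$$
\|e^{td\Delta}g-g\|_1\le5n\sqrt{dt}\,\|g\|_1.
$$
It suffices to check this for one cell. The Neumann heat kernel of the square dominates the free one, so the cell loses at most a fraction $4n\sqrt{dt/\pi}$ of its mass. The $L^1$ distance is twice the lost mass.

Gronwall's inequality applied to
$$
(y-z)(t)=\int_0^te^{(t-s)d\Delta}V(y-z)\,ds+\int_0^t\big(e^{(t-s)d\Delta}-\mathrm{Id}\big)Vz\,ds
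$$
now gives $\|y-z\|_1\le c\,n\sqrt d$ on $[0,T]$, where $c$ depends only on $a,N,\gamma,T$. Take $d$ to be a small constant multiple of $n^{-2}$, so that the two damages differ by at most $\varepsilon D_0/4$.

*Unions of patches.* Suppose $\omega$ is a union of patches. Let $\zeta^j_v$ be the fraction of the $b$ patches of $v$ in row $j$ that lie in $\omega$. For a uniformly random block in that row, the variables $e,i_1,\dots,i_k$ are independent and uniform. Hence
$$
\Big|\frac{D(\omega)+\alpha|\omega|}{D_0}-\frac1n\sum_{j=1}^n\Theta(\zeta^j)\Big|\le\frac\varepsilon2.\tag{9}
$$
For $\zeta\in\{0,1\}^W$, the union of the corresponding strips has perimeter at most $|W|$. This proves the upper bound.

*Arbitrary sets.* Suppose $F(\omega)\le F(\emptyset)$, so that $\operatorname{Per}(\omega)\le D_0/\beta$. Let $\omega'$ be the union of the patches in which $\omega$ has density at least $\frac12$. Since $\min\{\vartheta,1-\vartheta\}\le2\vartheta(1-\vartheta)$, inequality (7) gives $|\omega\triangle\omega'|\le D_0/(b\beta)$. By (3) and the choice of $b$,
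$$
F(\omega)\ge D(\omega')+\alpha|\omega'|-\varepsilon D_0/2.
$$
Applying (9) to $\omega'$ proves the lower bound. ∎

### A gap of order $k$

Vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\varepsilon$ [6]. We need a version that also counts the uncovered tuples. It is proved in the Appendix.

**Lemma 4.** *Let $k\ge8$ be a multiple of 4 and let $\varepsilon>0$. It is NP-hard to distinguish between $k$-lists of the following kinds.*

*(Y) Some $\zeta\in\{0,1\}^W$ with $\bar\zeta=4/k$ satisfies $\mathbb P(I=0)\le\varepsilon$.*

*(N) Every $\zeta\in[0,1]^W$ satisfies $\mathbb P(I=0)\ge(1-\bar\zeta)^k-\varepsilon$.*

Take $A=2^{1-k}$, and suppose that
$$
f_1\le2^{1-k}/k.\tag{10}
$$
In case (Y) we have $\Theta(\zeta)\le\varepsilon+f_1+4A/k$ for some binary $\zeta$. In case (N) we have $\Theta\ge2^{-k}-\varepsilon$, as is seen by considering $\bar\zeta\le\frac12$ and $\bar\zeta>\frac12$ separately. Lemma 3 yields
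$$
\text{(Y):}\quad\frac{F_{\rm opt}}{D_0}\le\frac{10}k2^{-k}+2\varepsilon,\qquad\qquad\text{(N):}\quad\frac{F_{\rm opt}}{D_0}\ge2^{-k}-2\varepsilon.\tag{11}
$$
The cost of a returned polygon can be evaluated by Lemma 5. Thus (10) makes every factor below $k/10$ NP-hard.

To verify (10) we use the bound
$$
\bar z(t)\le e^{(N-a-\gamma/(2k))t}\qquad\text{for }i=1,\ N\ge2\gamma.\tag{12}
$$
To prove it, write $z=\bar z+g$ and use the norm $\|z\|^2=\frac1k\sum z_l^2$. Since $z_1^2\ge\frac12\bar z^2-g_1^2$,
$$
\tfrac12\tfrac d{dt}\|z\|^2+a\|z\|^2=N\bar z^2-\tfrac\gamma kz_1^2\le\big(N-\tfrac\gamma{2k}\big)\bar z^2+\gamma\|g\|^2\le\big(N-\tfrac\gamma{2k}\big)\|z\|^2.
$$
Together with $\bar z\le\|z\|$, this gives (12).

### Proof of Theorem 1.2(ii)

Take $a=T=1$, $\gamma=\Gamma$ and $N=2\Gamma+2$.

*Large $\Gamma$.* For $\Gamma\ge10^4$, let $k$ be the largest multiple of 4 with $k\le\sqrt{\Gamma/2}$. Then $k/10>\sqrt\Gamma/15$ and $k\le\Gamma/(2k)\le(N-1)/2$. By (12),
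$$
f_1\le\frac{\int_0^1e^{(N-1-k)t}dt}{\int_0^1e^{(N-1)t}dt}\le2e^{-k}\le\frac{2^{1-k}}k.
$$
So the factor $\sqrt\Gamma/15$ is NP-hard, and it is at least $1+\sqrt\Gamma/20$.

*All $\Gamma$.* We use the hardness of Max-Cut [8]. There are constants $q_1>q_2$ such that it is NP-hard to distinguish loopless multigraphs in which some cut contains at least a fraction $q_1$ of the edges from those in which every cut contains at most a fraction $q_2$.

Take $k=2$, let $\mathcal E$ be the edge list, and put $A=1-f_2$ and $\lambda=\frac12(1+f_2)-f_1$. The function $\Theta$ is affine in each coordinate, so the two minima in Lemma 3 agree. For binary $\zeta$,
$$
\Theta(\zeta)=1-\lambda\cdot(\text{fraction of edges cut by }\zeta).
$$
If $\lambda>0$, every factor below $1+\lambda(q_1-q_2)$ is therefore NP-hard.

To estimate $\lambda$, let $X_s\in\{\pm1\}$ be the stationary Markov chain that flips at rate $N/2$, and put $Y_t=\frac1t\int_0^tX_s\,ds$. By the Feynman–Kac formula and symmetry, the solution of (8) with $i=1$ has
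$$
\bar z(t)=e^{(N-1-\Gamma/2)t}\,\mathbb E\cosh(\Gamma tY_t/2).
$$
The average of $\bar z(t)$ over $i=0$ and $i=2$ is the same expression with $Y_t$ replaced by 1. Comparing power series gives $\cosh x-\cosh(Yx)\ge(1-Y^2)(\cosh x-1)$ for $|Y|\le1$. So the second expression exceeds the first by at least
$$
\tfrac12e^{(N-1)t}\big(1-e^{-\Gamma t/2}\big)^2\big(1-\mathbb EY_t^2\big).
$$
For $t\ge\frac12$ we have $Nt\ge1$, and therefore
$$
\mathbb EY_t^2=\int_0^1\!\!\int_0^1e^{-Nt|s-s'|}\,ds\,ds'\le\frac2e<\frac34.
$$
The interval $[\frac12,1]$ carries at least half of $\int_0^1e^{(N-1)t}dt$. Hence $\lambda\ge\frac1{16}(1-e^{-\Gamma/4})^2$, which is at least a constant multiple of $\min\{\Gamma^2,1\}$. This covers $\Gamma\le10^4$. ∎

### Proof of Theorem 1.3

Given $R\ge1$, choose a multiple $k>10R$ of 4, and then a small $\varepsilon>0$. Set
$$
\gamma=1,\qquad N=2,\qquad a=2+\eta,\qquad\eta=2^{-k-1}/k^2.
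$$
Choose an integer $T$ with $2e^{-\eta T}\le\varepsilon\le1$. Then $D_0\ge1/\eta$, and (12) gives $f_1\le4k\eta$, which is (10). So (11) holds.

For every $\omega$ we have $0\le y\le e^{-\eta t}$. The damage after time $T$ is therefore at most $\varepsilon D_0$.

For (1), take $d_1=r=\rho=c_0=h_0=1$, so that $K\equiv1$. Take $p_0\equiv\delta$ and $\theta=1/\delta$, with $\delta$ small. Comparison gives successively
$$
0\le h\le1,\qquad0\le p\le\delta y,\qquad h\ge1-2\delta.
$$
The difference $y-p/\delta$ solves (2) with zero initial value and the additional source $(1-h)Bp/\delta\le4\delta e^{-\eta t}$. Thus $y-p/\delta\le4\delta te^{-\eta t}$, and
$$
0\le By-\theta hBp\le(8t+4)\delta e^{-\eta t}.
$$
Fix a rational $\delta$ for which the integral of the right side is at most $\varepsilon D_0$.

The costs in $(\mathbf P)$ and $(\tilde{\mathbf P})$ now differ from $F$ by at most $2\varepsilon D_0$, uniformly in $\omega$. An algorithm with factor $R$ for either problem returns a polygon with
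$$
F(\omega)\le RF_{\rm opt}+2(R+1)\varepsilon D_0.
$$
For small enough $\varepsilon$, evaluating $F(\omega)$ distinguishes the two cases in (11). Lemma 5 applies after rescaling time. ∎

## 5. Final remarks

Letting $\sigma\to0$ in $(\mathbf{RC})$ does not improve its value as an estimate of the optimal cost: the worst ratio is $G(\Gamma)$ for every $\sigma$. Testing all level sets of a minimizer does help, reducing the worst-case factor from exponential in $\Gamma$ to about $\Gamma/\log\Gamma$.

For grid data, and assuming $\mathrm P\ne\mathrm{NP}$, thresholding has the optimal order of error when $\Gamma$ is small. When $\Gamma$ is large, Algorithm 1 has the optimal order. Its constants have not been optimized, and its bound beats $G$ only for very large $\Gamma$.

The hardness results use nonlocal kernels and a diffusion coefficient of order $n^{-2}$. After rescaling, this corresponds to fixed diffusion in a large habitat. They do not require $B$ to be non-self-adjoint. We have not determined the best polynomial-time factor in CASE 1 alone.

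## 6. Appendix

*Proof of Lemma 4.* We use a four-query long code test with Håstad's Fourier analysis [8]. Holmerin [9] applied such a test to vertex cover in 4-uniform hypergraphs. Here each query is replaced by $j=k/4$ sparse strings.

The PCP theorem [2] and parallel repetition [12] give the following result. For every $\delta>0$ there are finite sets $\mathcal L,\mathcal L'$ with this property. Consider bipartite graphs $(\mathcal U,\mathcal V)$, regular on each side, with a map $\pi_{uv}:\mathcal L\to\mathcal L'$ on each edge. A labelling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. It is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies at most a fraction $\delta$.

We may assume that $\varepsilon<1$ is rational, and we take $\delta=\varepsilon^3$.

Fix a rational joint law of bits $(\xi,x^1,\dots,x^j)$ such that $\xi$ is fair, the $x^i$ are independent with mean $1/j$, and $\xi\le\max_ix^i$. It exists because $1-(1-1/j)^j>\frac12$. To *expand* a string $\xi\in\{0,1\}^{\mathcal L}$ means to draw strings $x^1,\dots,x^j$ from the conditional law, independently in each coordinate.

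Put $W=\mathcal U\times\{0,1\}^{\mathcal L}$, and generate a tuple as follows.

1. Draw $v\in\mathcal V$ and two independent neighbours $u,u'$, all uniformly. Let $\pi,\pi'$ be the two maps.
2. Draw uniform strings $z\in\{0,1\}^{\mathcal L'}$ and $\xi_1,\xi_3\in\{0,1\}^{\mathcal L}$, and strings $\eta,\eta'\in\{0,1\}^{\mathcal L}$ with independent bits of mean $\varepsilon/2$. Put, modulo 2,
$$
\xi_2=\xi_1+z\circ\pi+\eta,\qquad\xi_4=\xi_3+(1+z)\circ\pi'+\eta'.
$$
3. Expand the four strings independently. Pair the $2j$ strings coming from $\xi_1,\xi_2$ with $u$, and the other $2j$ with $u'$.

The probabilities in Steps 2 and 3 have bounded denominators, so this distribution is represented by a list of polynomial length. In every position of the tuple, the vertex of $\mathcal U$ is uniform and, given that vertex, the string has independent bits of mean $1/j$.

*Case (Y).* Given a labelling that satisfies all edges, let $\zeta(u,x)$ be the bit of $x$ at the label of $u$. Then $\bar\zeta=1/j$. With probability at least $1-\varepsilon$, the bits of $\xi_1,\dots,\xi_4$ at the relevant labels have odd sum. In that event one of them equals 1, and so does the corresponding bit of an expanded string.

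*Case (N).* Put $g=1-\zeta$, and let $\bar g_u$ be the mean of $g(u,x)$ when the bits of $x$ are independent with mean $1/j$. Define
$$
\Phi_u(\xi)=\mathbb E\Big[\prod_{i=1}^jg(u,x^i)\,\Big|\,\xi\Big]\in[0,1].
$$
Its Fourier–Walsh coefficients satisfy $\hat\Phi_u(\emptyset)=\bar g_u^{\,j}$ and $\sum_S\hat\Phi_u(S)^2\le1$.

For $S\subset\mathcal L$, let $\pi_2(S)$ be the set of points with an odd number of preimages in $S$. Averaging over $\xi_1,\xi_3,\eta,\eta'$ and then over $z$ gives
$$
\mathbb P(I=0)=\mathbb E_{v,u,u'}\sum_{\pi_2(S)=\pi'_2(S')}(-1)^{|\pi_2(S)|}(1-\varepsilon)^{|S|+|S'|}\hat\Phi_u(S)^2\hat\Phi_{u'}(S')^2.
$$
The terms with $\pi_2(S)=\emptyset$ are nonnegative. By Jensen's inequality, the term $S=S'=\emptyset$ alone contributes
$$
\mathbb E_v\big(\mathbb E_{u\sim v}\,\bar g_u^{\,2j}\big)^2\ge(1-\bar\zeta)^k.
$$

Let $X$ be the expected sum of the absolute values of the terms with $\pi_2(S)\ne\emptyset$. Label each $u$ by drawing $S$ with probability $\hat\Phi_u(S)^2$ and then a uniform element of $S$. Use an arbitrary label if no nonempty set is drawn. Label each $v$ by making a fresh draw of this kind at a random neighbour and projecting it.

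If $\pi_2(S)=\pi_2'(S')\ne\emptyset$, the two projected labels agree with probability at least
$$
\frac1{|S||S'|}\ge\varepsilon^2(1-\varepsilon)^{|S|+|S'|}.
$$
So the expected fraction of satisfied edges is at least $\varepsilon^2X$. Hence $X\le\delta/\varepsilon^2=\varepsilon$, which proves (N). ∎

**Lemma 5.** *For grid data, the following can be done in time polynomial in the length of the input and in $1/\delta$.*

*(i) Evaluate $D$ and $C$ within $\delta$ at a given polygon, or at a given rational piecewise affine function with values in $[0,2]$.*

*(ii) Find a continuous piecewise affine $m\in\mathcal M$ with $F(m)\le F_{\rm rel}+\delta$.*

*(iii) For this $m$, minimize $C(\omega_s)$ or $F(\omega_s)$ within $\delta$ over the levels in a given interval, nodal values of $m$ excluded.*

*Proof.* (i) Only $D$ needs an argument. The operator $V=B-a-\gamma m$ is bounded on $L^2$ in terms of $\Gamma$ and $\Lambda$. Let $P_M$ be the projection onto the span of $\cos(\pi ix_1)\cos(\pi jx_2)$, $0\le i,j<M$. Duhamel's formula gives
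$$
\int_0^1\|y-P_My\|_2\,dt\le \frac{c\,\|y_0\|_2}{dM^2},\qquad c=c(\Gamma,\Lambda).
$$
By Gronwall's inequality, the Galerkin error obeys a bound of the same form. So a polynomially large $M$ suffices.

The Galerkin matrix has polynomially bounded norm. Its entries are integrals over triangles of trigonometric polynomials times affine functions. These entries, and the time integral of the matrix exponential, can be computed from Taylor series with polynomially many terms and bits.

(ii) A minimizer has total variation at most $D(0)/\beta$. Extend it by even reflection and convolve with a radial mollifier of radius $l$. This does not increase $C$, and by (3) it changes $D$ by $O(lLD(0)/\beta)$. Affine interpolation on a uniform triangulation of mesh $l'$ preserves the range $[0,1]$ and has error $O(l'/l^2)$ in $W^{1,\infty}$. Thus an inverse polynomial mesh carries a function of cost at most $F_{\rm rel}+\delta/2$.

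On the cube of nodal values, $F$ is convex with a polynomially bounded Lipschitz constant. Subgradients of $C$ are explicit. Lemma 1 gives
$$
0\le D''(m)(v,v)\le\Gamma^2\|v\|_\infty^2D(0)\qquad(m\ge0),
$$
so difference quotients and (i) yield the gradient of $D$ to any inverse polynomial accuracy. The projected subgradient method then reaches accuracy $\delta/2$ in polynomially many steps.

(iii) Cut the interval at the nodal values of $m$. On each open piece, the vertices of $\omega_s$ move affinely along edges of the mesh. By (3), both costs are Lipschitz functions of the relative position of $s$ in that piece, with polynomially bounded constants. Sampling polynomially many levels suffices. ∎
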